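# Fast-Forwarding Directed Random Walks to Additive Error in Nearly-Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $P$ be the transition matrix of an arbitrary Markov chain with $n$ states and $m$ transitions. We give a randomized algorithm that, for any $t$ and any $f\in[-1,1]^n$, computes every entry of $P^tf$ to additive error $\epsilon$ with high probability. It uses $\widetilde O(m+n/\epsilon^2)$ real arithmetic operations, where $\widetilde O$ hides factors polylogarithmic in $nt/\epsilon$. We also sample the endpoint of a $t$-step walk from any state, to total variation error $\epsilon$, with $\widetilde O(m+n/\epsilon)$ operations. We make no assumption on reversibility, periodicity, connectivity or mixing time.

Earlier nearly-linear time algorithms for powers of directed graphs bound the error on average over a stationary start. To handle every start, we prove a stability theorem for *patching*, the replacement of parts of an Eulerian graph by other graphs with the same degrees. Independent unbiased patches of spectrally light parts change any fixed statistic of the endpoint very little, however long the walk is. The proof measures the energy of the square root of the walk's density, which is bounded by an entropy.

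## 1 Introduction

Directed Laplacian solvers compute stationary distributions, PageRank vectors and hitting times in nearly-linear time [CKP+16, CKP+17, CKK+18]. Kyng, Meierhans and Probst Gutenberg [KMP22] obtained deterministic almost-linear time algorithms for the same tasks. These quantities all sum or average over the duration of a walk. They do not say where the walk is at time $t$.

The basic form of that question is to compute $P^tf$, the expectation of $f$ after exactly $t$ steps from each start. Repeated multiplication takes time $O(mt)$, simulation takes $\widetilde O(m+nt/\epsilon^2)$, and dense squaring takes $\widetilde O(n^\omega)$. Each bound is at least quadratic once $t\ge n$. We are not aware of an earlier subquadratic bound for general chains, even for constant $\epsilon$.

One would like to square and sparsify $\log t$ times, as the solvers of [CKP+17, KMP22] do. The difficulty is that sparsification is analysed spectrally. Spectral error $\epsilon$ permits error $\epsilon/\sqrt{\pi(s)}$ at a vertex $s$ of stationary mass $\pi(s)$. Compensating for this at a vertex of mass $1/n$ requires $n^2$ edges.

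We start from an observation in [KMP22]: a subgraph that is light relative to a surrounding expander can be exchanged for any graph with the same degrees. They prove this for preconditioning. We prove a version for the distribution of the walk from every start at every time. We then show that the errors of many independent exchanges cancel.

### 1.1 Prior Work

**Undirected Graphs.** Powers of undirected graphs can be sparsified spectrally [CCL+15], and their heat kernels can be applied to high accuracy in nearly-linear time [OSV12].

**Powers of Directed Graphs.** Ahmadinejad et al. [AKM+20] introduced unit-circle approximation, which survives powering, to estimate Eulerian walks in small space. The closest result to ours is by Ahmadinejad, Peebles, Pyne, Sidford and Vadhan [APP+23]. They construct singular value approximations of powers in nearly-linear time, and use them to estimate stationary cut probabilities of long walks. Like them, we measure energy in the bipartite lift. Their guarantee is an $\ell_2(\pi)$ guarantee, and so suffers the loss described above. The recent optimal-size sparsifiers [PSZZ26, Ana26] also have spectral guarantees.

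**Concatenating Walks.** Streaming algorithms build long walks from short ones [DGP11]. They avoid reusing a segment, so their work is at least the length of the walk. A sparsified square reuses its segments many times, and we must bound the resulting bias.

**Techniques We Borrow.** Bounding gradients of a heat kernel by entropy goes back to Nash [Nas58]; see [BDKY15] for random walks. Using a random order to control a martingale is inspired by [KS16]. Unbiased degree preserving sampling of product graphs appears in [CKK+18]. Our squaring routine also resembles the derandomized square of [RV05].

### 1.2 Our Contributions

Throughout, $P$ is a row-stochastic $n\times n$ matrix with $m$ nonzero entries, $t\ge1$ is an integer and $\epsilon\in(0,1)$. Running times count exact real operations, including draws of uniform random reals. "With high probability" means with probability $1-n^{-c}$ for any desired constant $c$.

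**Theorem 1.1 (Consequence of Theorem 7.1).** *Given $P$, $t$, $\epsilon$ and $f\in[-1,1]^n$, a randomized algorithm computes in time $\widetilde O(m+n/\epsilon^2)$ a vector $y$ such that, with high probability,*
$$\|y-P^tf\|_\infty\le\epsilon .$$

The construction does not look at $f$, and it also lets us sample.

**Theorem 1.2.** *Given $P$, $t$ and $\epsilon$, randomized algorithms can do the following.*

1. *Preprocess in time $\widetilde O(m+n/\epsilon)$, and then answer a query $(s,\ell)$ with $\ell\le t$ by a random vertex in time $\widetilde O(1)$. For each fixed query, the law of the answer, over the randomness of both stages, is within total variation distance $\epsilon$ of $P^\ell(s,\cdot)$.*
2. *Compute in time $\widetilde O(m+n/\epsilon^2)$ a sparse matrix that, with high probability, differs from $P^t$ by at most $\epsilon$ in every entry.*

Both theorems extend to continuous time (Remark 7.3). A polylogarithmic dependence on $1/\epsilon$ in Theorem 1.1 would give nearly-linear time triangle detection (Remark 7.4).

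**Open Questions.** Our algorithms are randomized, and we do not know whether Theorem 1.1 can be derandomized in almost-linear time. Also, samples drawn after one preprocessing run are correlated. We therefore do not obtain an explicit total variation approximation of a whole row of $P^t$ in nearly-linear time.

## 2 Overview

### 2.1 Pointwise Stability

After one PageRank computation we may assume that the graph is Eulerian, with stationary probabilities at least $e^{-\Lambda}$ for $\Lambda=O(\log(2nt/\epsilon))$.

Let $\rho_\tau$ be the density of the walk at time $\tau$ with respect to $\pi$. A spectral analysis charges errors to the total energy of the functions $\rho_\tau$, which can be as large as $1/\pi(s)$. The total energy of the functions $\sqrt{\rho_\tau}$ is at most $\ln(1/\pi(s))$. For a change that preserves degrees, we show that this smaller budget suffices.

It follows that patching a piece which carries at most a $\lambda$ fraction of the energy of every function changes $(P^tf)(s)$ by $O(\lambda\Lambda)$. This bound does not depend on $t$.

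### 2.2 Random Patches

In [KMP22], partial symmetrization makes all patched edges light together, and Richardson iteration then undoes the symmetrization. We have no such correction at a fixed time $t$. Instead we cut the graph into many pieces that are light individually, and patch them independently and without bias.

The first-order errors now have mean zero. A bias remains because the walk can return to a patch that it has already used. The main technical step bounds the sum of these second-order terms over all pieces.

### 2.3 The Squaring Framework

We alternate two routines. Global sparsification cuts each expander into $K$ pieces with equal degrees and rounds each piece to a random forest. Sparsified squaring matches the $K$ incoming shares at each vertex to the $K$ outgoing shares at random. Both are instances of random patching, and $K=\widetilde O(\epsilon^{-2})$ suffices.

## 3 Preliminaries

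### 3.1 Linear Algebra

Products and square roots of vectors are entrywise. For a matrix, $\|\cdot\|_\infty$ is the largest $\ell_1$ norm of a row, and $\operatorname{nnz}$ counts nonzero entries. We use $\le$ for entrywise comparison and $\preceq$ for comparison of quadratic forms. Stochastic matrices satisfy
$$\|P^\ell-P'^{\,\ell}\|_\infty\le \ell\,\|P-P'\|_\infty. \tag{1}$$

### 3.2 Flows, Pieces and Patches

Fix a positive probability vector $\pi$ and let $\Pi=\operatorname{diag}(\pi)$. A *piece* is a nonnegative $n\times n$ matrix $X$. Its *degrees* are its row sums $a$ and column sums $b$. A *patch* for $X$ is any piece with the same degrees.

A *flow* is a piece $F$ with $a=b=\pi$. It is the adjacency matrix of an Eulerian graph whose random walk is $P_F=\Pi^{-1}F$.

The *lift* of $X$ is the undirected bipartite graph that joins left vertex $u$ to right vertex $v$ with weight $X(u,v)$. Let $n(X)$ count its non-isolated vertices. We define the *energy* and *variance* forms
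$$\mathcal E_X(x,y)=\sum_{u,v}X(u,v)(x_u-y_v)^2,\qquad \mathcal V_X(x,y)=\min_{c\in\mathbb R}\Big(\sum_u a_u(x_u-c)^2+\sum_v b_v(y_v-c)^2\Big).$$
The energy is linear in $X$, and the variance depends only on the degrees. Always $\mathcal E_X\preceq2\mathcal V_X$. If the non-isolated part of the lift has conductance $\phi$, Cheeger's inequality gives $\mathcal V_X\preceq 2\phi^{-2}\mathcal E_X$.

**Definition 3.1 (Light Pieces).** Pieces $X_1,\dots,X_M$ are *$(\lambda,A)$-light* for a flow $F$ if
$$\sum_iX_i\le F,\qquad \mathcal V_{X_i}\preceq\lambda\,\mathcal E_F\ \text{ for all } i,\qquad \sum_i\mathcal V_{X_i}\preceq A\,\mathcal E_F .$$

**Definition 3.2 (Walk Approximation).** A random flow $\tilde F$ is a *$(\delta,p)$-walk-approximation* of $F$ if, for every fixed vertex $s$, length $\ell\le t$ and $f\in[-1,1]^n$, the error $Y=(P_{\tilde F}^\ell f)(s)-(P_F^\ell f)(s)$ satisfies
$$\Pr[|Y|>\delta]\le p\qquad\text{and}\qquad|\mathbb EY|\le\delta^2+2p.$$

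When approximations are applied in sequence, each conditionally on the past, both parameters add. Since $|Y|\le2$, an earlier failure event of probability $p'$ adds $p'$ to the second parameter.

### 3.3 Cited Results

**Theorem 3.3 (Expander Decomposition [SW19]).** *Given an unweighted undirected graph with $m$ edges and $\phi\in(0,1)$, a randomized algorithm running in time $O(m\log^4(m)/\phi)$ finds, with high probability, a vertex partition that cuts $O(\phi m\log^3m)$ edges and whose parts induce graphs of conductance at least $\phi$.*

**Theorem 3.4 (PageRank [CKP+16, CKK+18]).** *For stochastic $P$ and $\alpha,\xi\in(0,1)$, the solution of $x-(1-\alpha)P^Tx=\mathbf 1$ can be computed to $\ell_1$ error $\xi$, with high probability, in time $m\log^{O(1)}(n/(\alpha\xi))$.*

We only use Theorem 3.4 when all positive off-diagonal entries of $P$ are at least $\alpha/n$.

**Theorem 3.5 (Matrix Chernoff [Tro12]).** *If independent positive semidefinite $d\times d$ matrices have norm at most $R$ and their sum has mean $I$, then the sum has an eigenvalue below $1-\theta$ with probability at most $d\,e^{-\theta^2/(2R)}$, for $\theta\in(0,1)$.*

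**Theorem 3.6 (Freedman [Fre75]).** *Suppose a martingale starts at zero, has increments bounded by $R$ in absolute value, and has total conditional variance at most $V$. With probability at least $1-2e^{-\Lambda}$, its final value is at most $\sqrt{2V\Lambda}+R\Lambda$ in absolute value.*

## 4 Pointwise Stability under Patching

In this section $\Lambda\ge\max\{1,\ln(1/\min_v\pi(v))\}$. The following lemma is its main result. None of its bounds depends on the length of the walk.

**Lemma 4.1 (Random Patching).** *Let $X_1,\dots,X_M$ be $(\lambda,A)$-light for $F$, where $A\ge1$, $\Lambda\ge\ln(8nM)$ and $\lambda\le1/(160\Lambda^3)$. Let $X_i'$ be independent random patches for $X_i$ with $\mathbb EX_i'=X_i$, and put $\tilde F=F+\sum_i(X_i'-X_i)$. Then*

1. *$\tilde F$ is an $\big(O(\sqrt{\lambda A}\,\Lambda^2),\,3e^{-\Lambda}\big)$-walk-approximation of $F$;*
2. *$\mathcal E_{\tilde F}\succeq(1-1/\Lambda)\mathcal E_F$ with probability at least $1-e^{-\Lambda}$.*

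Fix a start $s$, an arbitrary length $t$, and $f\in[-1,1]^n$. Write $g(F)=(P_F^tf)(s)$. Let $W_0=s,W_1,\dots,W_t$ be the walk of $P_F$, and define
$$\rho_\tau(v)=\frac{\Pr[W_\tau=v]}{\pi(v)},\qquad r_\tau=\sqrt{\rho_\tau},\qquad h_\tau=P_F^{t-\tau}f.$$
For a sequence of vectors $z=(z_0,\dots,z_t)$ we set
$$\mathcal E[z]=\sum_{\tau<t}\mathcal E_F(z_\tau,z_{\tau+1}),\qquad \mathcal V_i[z]=\sum_{\tau<t}\mathcal V_{X_i}(z_\tau,z_{\tau+1}),$$
$$Q[z]=\sum_{\tau<t}\mathbb E\big(z_{\tau+1}(W_{\tau+1})-z_\tau(W_\tau)\big)^2 .$$

### 4.1 Bounding Energy by Entropy

**Lemma 4.2.** *We have $\mathcal E[r]\le\Lambda$ and $\mathcal E[rh]\le4\Lambda$. Moreover, if sequences $z^1,\dots,z^M$ satisfy $\sum_iz^i_\tau(v)^2\le\beta$ for all $\tau,v$, then*
$$\sum_i\mathcal E[rz^i]\le2\sum_iQ[z^i]+2\beta\Lambda. \tag{2}$$

*Proof.* Let $H_\tau=\sum_v\pi(v)\rho_\tau(v)\ln\rho_\tau(v)$, so that $H_0\le\Lambda$ and $H_t\ge0$. Because $F$ is a flow, both
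$$p(u,v)=F(u,v)\rho_\tau(u)\quad\text{and}\quad q(u,v)=F(u,v)\rho_{\tau+1}(v)$$
are probability distributions. The first is the law of $(W_\tau,W_{\tau+1})$. Using $\ln x\ge2(1-x^{-1/2})$,
$$H_\tau-H_{\tau+1}=\sum p\ln\frac pq\ \ge\ 2-2\sum\sqrt{pq}=\mathcal E_F(r_\tau,r_{\tau+1}).$$
Summing over $\tau$ gives $\mathcal E[r]\le\Lambda$.

For (2), write $r_\tau(u)z_\tau(u)-r_{\tau+1}(v)z_{\tau+1}(v)$ as
$$r_\tau(u)\big(z_\tau(u)-z_{\tau+1}(v)\big)+z_{\tau+1}(v)\big(r_\tau(u)-r_{\tau+1}(v)\big).$$
Apply $(x+y)^2\le2x^2+2y^2$, multiply by $F(u,v)$, and sum over $u,v,\tau$ and $z=z^i$.

Finally, $h_\tau(W_\tau)$ is a martingale bounded by one, so $Q[h]\le1$. Then (2) gives $\mathcal E[rh]\le2+2\Lambda\le4\Lambda$. ∎

### 4.2 One Piece at One Time

In the next lemma, functions are defined on all $2n$ vertices of the lift. The expression $x^T\Delta y$ uses the left values of $x$ and the right values of $y$.

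**Lemma 4.3.** *Let $X'$ be a patch for $X$ and $\Delta=X'-X$. If $r\ge0$ and $|k|,|z|\le1$, then*
$$|(r^2k)^T\Delta z|\le6\,\mathcal V_X(r)+4\,\mathcal V_X(rk)+2\,\mathcal V_X(rz).$$

*Proof.* We may assume $X\ne0$. Let $\nu$ be the measure on the lift given by the degrees of $X$. Write $\bar x$ for the $\nu$-weighted average of $x$, and take all norms with respect to $\nu$. Then $\mathcal V_X(x)=\|x-\bar x\|_2^2$. Denote the three variances in the statement by $\alpha^2,\beta^2,\gamma^2$.

The rows and columns of $\Delta$ sum to zero, so adding constants to $x$ or $y$ does not change $x^T\Delta y$. Since $|\Delta|\le X+X'$,
$$|x^T\Delta y|\le2\|x\|_2\|y\|_2\qquad\text{and}\qquad|x^T\Delta y|\le2\|x\|_1\|y\|_\infty .$$

If $\bar r=0$, the claim is trivial. Otherwise put $c=\overline{rz}/\bar r$ and $c'=\overline{rk}/\bar r$, which lie in $[-1,1]$. The identity
$$\bar r\,(z-c)=(rz-\overline{rz})-z\,(r-\bar r)$$
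shows that $\|\bar r(z-c)\|_2\le\alpha+\gamma$. We also have $r^2k-\bar r\,\overline{rk}=\bar r\,x+x'$, where
$$x=(rk-\overline{rk})+c'(r-\bar r),\qquad x'=(r-\bar r)(rk-\overline{rk}).$$
Here $\|x\|_2\le\alpha+\beta$ and $\|x'\|_1\le\alpha\beta$. Therefore
$$|(r^2k)^T\Delta z|\le|x^T\Delta\,\bar r(z-c)|+|x'^T\Delta(z-c)|\le2(\alpha+\beta)(\alpha+\gamma)+4\alpha\beta,$$
which is at most $6\alpha^2+4\beta^2+2\gamma^2$. ∎

Given patches $X_i'$, let $\Delta_i=X_i'-X_i$. For sequences $k,z$ define
$$T_i(k,z)=\sum_{\tau<t}(\rho_\tau k_\tau)^T\Delta_i\,z_{\tau+1}.$$
Apply Lemma 4.3 with time $\tau$ on the left and time $\tau+1$ on the right, and sum over $\tau$. For $|k|,|z|\le1$ this gives
$$|T_i(k,z)|\le6\,\mathcal V_i[r]+4\,\mathcal V_i[rk]+2\,\mathcal V_i[rz]. \tag{3}$$
By the product rule, $T_i(1,h)$ is the derivative of $g$ at $F$ in direction $\Delta_i$. Whenever $\sum_i\mathcal V_{X_i}\preceq A\mathcal E_F$, inequality (3) and Lemma 4.2 yield
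$$\sum_i|T_i(1,h)|\le A\big(10\,\mathcal E[r]+2\,\mathcal E[rh]\big)\le18A\Lambda. \tag{4}$$

### 4.3 Arbitrary Patches

We can now prove the pointwise counterpart of the patching step in [KMP22].

**Lemma 4.4.** *Suppose $\sum_iX_i\le F$ and $\sum_i\mathcal V_{X_i}\preceq A\mathcal E_F$ with $A\le1/4$. Obtain $F'$ by replacing each $X_i$ with an arbitrary patch. Then $\|P_{F'}^t-P_F^t\|_\infty\le36A\Lambda$ for every $t$.*

*Proof.* For $\theta\in[0,1]$, the matrix $F_\theta=F+\theta\sum_i\Delta_i$ is a flow, and
$$\mathcal E_{F_\theta}\succeq\mathcal E_F-\sum_i\mathcal E_{X_i}\succeq(1-2A)\mathcal E_F\succeq\tfrac12\mathcal E_F.$$
So (4) holds at $F_\theta$ with $2A$ in place of $A$, and $|\frac{d}{d\theta}g(F_\theta)|\le36A\Lambda$. Integrate, and maximize over $s$ and $f$. ∎

### 4.4 The Second-Order Error

To sparsify we must patch the whole graph, so $A$ will not be small. We need to know that the nonlinear part of the error is small when $\lambda$ is.

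**Lemma 4.5.** *Let $X_1,\dots,X_M$ be $(\lambda,A)$-light for $F$ with $\lambda\Lambda\le1/80$. For arbitrary patches, let $d_i=g(F+\Delta_i)-g(F)$. Then*
$$\max_i|d_i|\le36\lambda\Lambda,\qquad\sum_i|d_i|\le36A\Lambda,\qquad\sum_i|d_i-T_i(1,h)|\le1500\,\lambda A\Lambda^2 .$$

*Proof.* Let $h^i_\tau=P_{F+\Delta_i}^{t-\tau}f-h_\tau$, so that $d_i=h_0^i(s)$. Lemma 4.4, applied to the single piece $X_i$, gives $|h^i_\tau(v)|\le36\lambda\Lambda$ for all $\tau,v$. This proves the first bound. Define
$$\kappa=80\lambda\Lambda\le1,\qquad k^i=h^i/\kappa,\qquad D=\max_{\tau,v}\sum_i|h^i_\tau(v)|,\qquad S=\sum_i\mathcal E[rk^i].$$
Then $|k^i|\le1$, and $\sum_i(k^i)^2\le D/\kappa$ pointwise. Lightness gives $\sum_i\mathcal V_i[rk^i]\le\lambda S$.

We have $k^i_t=0$ and
$$k^i_\tau-P_Fk^i_{\tau+1}=\Pi^{-1}\Delta_i\big(h_{\tau+1}/\kappa+k^i_{\tau+1}\big). \tag{5}$$
Evaluating (5) at $W_\tau$, taking expectations and summing over $\tau$ gives
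$$d_i=T_i(1,h)+\kappa\,T_i(1,k^i). \tag{6}$$

We first bound $S$ in terms of $D$. Expand $Q[k^i]$ using $(y-x)^2=y^2-x^2+2x(x-y)$. The squares telescope to $-k_0^i(s)^2\le0$, and (5) evaluates the remaining terms. Together with (3) and $\kappa\le1$, this gives
$$Q[k^i]\le\frac2\kappa T_i(k^i,h)+2T_i(k^i,k^i)\le\frac2\kappa\Big(12\,\mathcal V_i[r]+2\,\mathcal V_i[rh]+10\,\mathcal V_i[rk^i]\Big).$$
Sum over $i$ and apply Lemma 4.2:
$$S\le\frac4\kappa\big(20A\Lambda+10\lambda S\big)+\frac{2\Lambda D}\kappa .$$
Since $40\lambda/\kappa\le1/2$, we obtain $\kappa S\le160A\Lambda+4\Lambda D$. Now (6) and (3) give
$$\sum_i|d_i-T_i(1,h)|\le\kappa\,(10A\Lambda+2\lambda S)\le1120\,\lambda A\Lambda^2+8\lambda\Lambda D. \tag{7}$$

It remains to bound $D$. By (4), (7) and $\lambda\Lambda\le1/80$,
$$\sum_i|h_0^i(s)|\le32A\Lambda+D/10 .$$
The same argument applies to the walk started at any vertex $v$ at any time $\tau$, with the same $h$, $h^i$ and $D$. Hence $D\le32A\Lambda+D/10$, and so $D\le36A\Lambda$. This proves the second bound. Substituting it into (7) proves the third. ∎

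### 4.5 Proof of Lemma 4.1

Apply the patches one at a time, in a uniformly random order independent of the patches. Let $F_j$ be the flow after $j$ patches, so $F_0=F$ and $F_M=\tilde F$.

**The energy stays large.** Condition on the order. Then $\mathcal E_{F_j}$ has mean $\mathcal E_F$. It is the sum of a fixed positive semidefinite form and independent forms $\mathcal E_{X_i'}\preceq2\mathcal V_{X_i}\preceq2\lambda\mathcal E_F$. Split the fixed form into small equal parts, and apply Theorem 3.5 modulo the kernel of $\mathcal E_F$.

By a union bound, $\mathcal E_{F_j}\succeq(1-1/\Lambda)\mathcal E_F$ holds for all $j$, except with probability
$$2nM\exp\big(-1/(4\lambda\Lambda^2)\big)\le2nMe^{-40\Lambda}\le e^{-\Lambda}.$$
This proves part 2. For part 1, we stop the process at the first $j$ where this energy bound fails.

**Each step has small drift and variance.** Condition on the history up to a step $j<M$ at which the process has not stopped. Since $\Lambda\ge2$, the $M-j$ remaining pieces are $(2\lambda,2A)$-light for $F_j$. Lemma 4.5 applies at $F_j$ to every outcome of their patches. The term $T_i(1,h)$ is linear in $\Delta_i$, so it has mean zero.

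The next piece is uniform among the remaining ones. Thus the increment $\xi_j=g(F_{j+1})-g(F_j)$ conditionally satisfies
$$|\xi_j|\le72\lambda\Lambda,\qquad|\mathbb E\xi_j|\le\frac{6000\lambda A\Lambda^2}{M-j},\qquad\mathbb E\xi_j^2\le\frac{72^2\lambda A\Lambda^2}{M-j}.$$
We have $\sum_j1/(M-j)\le1+\ln M\le\Lambda$. So the total absolute drift and the total conditional variance are both at most $V=6000\lambda A\Lambda^3$.

**Conclusion.** Accounting for the stopping event, $|\mathbb Eg(\tilde F)-g(F)|\le V+2e^{-\Lambda}$. By Theorem 3.6, except with probability $3e^{-\Lambda}$,
$$|g(\tilde F)-g(F)|\le V+\sqrt{2V\Lambda}+144\lambda\Lambda^2.$$
If $V\le1$, this is $O(\sqrt{\lambda A}\,\Lambda^2)$. If $V>1$, the same bound follows from $|g|\le1$. ∎

## 5 Global Sparsification

Let $A_0=O(\Lambda^6)$, with $A_0\ge1$, be the factor in Lemma 5.3 below. In this section and the next, $K$ is a power of two, $\widetilde O$ hides powers of $\Lambda$, and we assume
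$$\Lambda\ge\ln\frac1{\min_v\pi(v)},\qquad\Lambda\ge4\ln(8ntK),\qquad K\ge2560A_0\Lambda^3. \tag{8}$$

**Definition 5.1 (Bundle).** A *bundle* is a list of pieces $F^{(1)},\dots,F^{(K)}$, each with row and column sums $\pi/K$. Its flow is $F=\sum_kF^{(k)}$. It is *balanced* if $\mathcal E_{F^{(k)}}\preceq(4A_0/K)\,\mathcal E_F$ for every $k$.

**Lemma 5.2 (Global Sparsification).** *Given a flow $F$, the routine* GlobalSparsify *runs in time $\widetilde O(\operatorname{nnz}(F)+nK)$ and returns a bundle with $\widetilde O(nK)$ nonzero entries in total. Its flow is an $\big(O(\Lambda^8/\sqrt K),\,O(e^{-\Lambda})\big)$-walk-approximation of $F$. The bundle is balanced with probability $1-O(e^{-\Lambda})$.*

> **Algorithm 1:** GlobalSparsify$(F)$
> 1. Replace the piece formed by the entries below $e^{-3\Lambda}$ with a patch $B$ that has at most $2n$ entries (Lemma 5.4).
> 2. Write the remaining entries as $\sum_iX_i$ using Lemma 5.3.
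> 3. By repeated halving, write $X_i=\sum_{k=1}^KX_{i,k}$, where the $K$ summands have equal degrees (Lemma 5.4).
> 4. Independently round each $X_{i,k}$ to a sparse unbiased patch $X'_{i,k}$ (Lemma 5.4).
> 5. Return $F^{(k)}=B/K+\sum_iX'_{i,k}$ for $k=1,\dots,K$.

### 5.1 Expanding Pieces

**Lemma 5.3.** *A piece $X$ with nonzero entries in $[e^{-3\Lambda},1]$ can be written as a sum of at most $n^2$ pieces $X_i$ with $\sum_in(X_i)=O(n\Lambda^2)$, in time $\widetilde O(\operatorname{nnz}(X))$. With probability $1-e^{-\Lambda}$, all pieces satisfy $\mathcal V_{X_i}\preceq A_0\mathcal E_{X_i}$, where $A_0=O(\Lambda^6)$.*

*Proof.* Sort the entries into $O(\Lambda)$ buckets, within which weights differ by a factor of at most two. Apply Theorem 3.3 to the unweighted lift of each bucket, with $\phi=\Theta(\Lambda^{-3})$ small enough that at most half of the edges are cut. Each part that contains an edge becomes a piece, and we repeat on the cut edges. There are $O(\log n)$ rounds per bucket, each producing vertex-disjoint pieces. Restoring the weights leaves conductance at least $\phi/2$, so Cheeger's inequality applies.

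To amplify the success probability, note that we only need a spectral gap of $\Omega(\phi^2)$. The power method tests this up to a factor of two in $\Lambda^{O(1)}$ iterations, with error probability $e^{-C\Lambda}$ for any constant $C$. We repeat each call until its output passes the test and cuts at most half of the edges. After $O(\Lambda)$ unsuccessful attempts, we give up and return $X$ as the only piece. ∎

### 5.2 Splitting and Rounding

The next lemma is dependent rounding [GKPS06], implemented with dynamic trees [ST83] as in [KP15].

**Lemma 5.4.** *Given a piece $X$, either of the following can be done in time $O(\operatorname{nnz}(X)\log(2n))$.*

1. *Write $X=X_0+X_1$ for two pieces with equal degrees and $\operatorname{nnz}(X_0)+\operatorname{nnz}(X_1)\le\operatorname{nnz}(X)+n(X)$.*
2. *Sample a patch $X'$ with $\mathbb EX'=X$ and $\operatorname{nnz}(X')\le n(X)$.*

*Proof.* For part 1, start from $Y=X/2$ with the constraints $0\le Y\le X$. For part 2, start from $Y=X$ with the constraint $Y\ge0$. Call an edge of the lift *free* if none of its constraints is tight. Insert the edges one at a time, keeping the inserted free edges a forest.

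Suppose an insertion closes a cycle. The cycle is even, so adding $\theta$ and $-\theta$ alternately along it preserves all degrees. The feasible values of $\theta$ form a bounded interval with zero in its interior. Choose one of its endpoints at random so that $\mathbb E\theta=0$. At least one edge stops being free, and we remove all such edges from the forest. Dynamic trees perform these updates in $O(\log(2n))$ amortized time per edge.

At the end, at most $n(X)$ edges are free. For part 1, return $Y$ and $X-Y$, whose supports meet only in free edges. For part 2, return $Y$. ∎

### 5.3 Proof of Lemma 5.2

Step 3 splits each $X_i$ a total of $K-1$ times over $\log_2K$ levels, which adds at most $Kn(X_i)$ entries. The time and sparsity bounds therefore follow from Lemmas 5.3 and 5.4. All steps preserve degrees, so the output is a bundle.

Let $F'=B+\sum_iX_i$. Then $\|P_{F'}-P_F\|_\infty\le2ne^{-2\Lambda}$. By (1) and (8), Step 1 changes every power up to $t$ by at most $e^{-\Lambda}$.

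Condition on Steps 1–3, and suppose that Lemma 5.3 succeeded. Then
$$\mathcal V_{X_{i,k}}=\frac1K\mathcal V_{X_i}\preceq\frac{A_0}K\mathcal E_{X_i}.$$
So the at most $n^2K$ pieces $X_{i,k}$ are $(A_0/K,A_0)$-light for $F'$. By (8), Lemma 4.1 applies, and its first part gives the approximation bound.

Its second part shows that the output flow $\tilde F$ has $\mathcal E_{\tilde F}\succeq\frac12\mathcal E_{F'}$ with probability at least $1-e^{-\Lambda}$. In that case the bundle is balanced, because
$$\mathcal E_{F^{(k)}}\preceq\frac1K\mathcal E_B+\frac2K\sum_i\mathcal V_{X_i}\preceq\frac{2A_0}K\mathcal E_{F'}\preceq\frac{4A_0}K\mathcal E_{\tilde F}.\qquad∎$$

## 6 Approximately Squaring a Bundle

The square of a flow $F$ is the flow $F\Pi^{-1}F$, whose walk is $P_F^2$. It may be dense, so we sample an approximation without forming it.

**Lemma 6.1 (Sparsified Squaring).** *Given a bundle with flow $F$ and $m'$ nonzero entries in total,* SquareBundle *runs in time $\widetilde O(m')$ and returns a flow with at most $2m'$ nonzero entries. If the bundle is balanced, the output is an $\big(O(\Lambda^6/\sqrt K),\,O(\Lambda e^{-\Lambda})\big)$-walk-approximation of $F\Pi^{-1}F$.*

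### 6.1 The Algorithm

For a vertex $v$, an index $k$ and a set of indices $I$, define the probability vectors
$$a_{v,k}=\frac K{\pi(v)}F^{(k)}(\cdot,v),\qquad b_{v,k}=\frac K{\pi(v)}F^{(k)}(v,\cdot)^T,\qquad b_{v,I}=\frac1{|I|}\sum_{l\in I}b_{v,l}.$$

Two probability vectors $a,b$ have the following *rotation coupling*. Cut one circle of circumference one into arcs of lengths $a_u$, and another into arcs of lengths $b_w$. Rotate the second uniformly at random, and let $C(u,w)$ be the length of the overlap of arcs $u$ and $w$. Then $C$ is a patch for $ab^T$ with mean $ab^T$. It has at most $\operatorname{nnz}(a)+\operatorname{nnz}(b)$ entries and is computed in linear time.

> **Algorithm 2:** SquareBundle$(F^{(1)},\dots,F^{(K)})$
>
> For every vertex $v$, independently:
> 1. Assign all indices $k$ to the block $I=\{1,\dots,K\}$.
> 2. Repeat $\log_2K$ times: split each block $I$ into halves $I',I''$, and pair up the $|I|$ indices assigned to $I$. For each pair, a fair coin decides which index goes to $I'$ and which to $I''$.
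> 3. For each $k$, now assigned to a singleton $\{l\}$, add $\pi(v)/K$ times an independent rotation coupling of $a_{v,k}$ and $b_{v,l}$ to the output.

### 6.2 Proof of Lemma 6.1

Every $a_{v,k}$ and every $b_{v,l}$ is used once, and $m'\ge nK$. This gives the time and sparsity bounds.

Let $I_j(v,k)$ be the block of index $k$ at vertex $v$ after $j$ rounds. For the analysis, define the flow
$$R_j=\sum_{v,k}\frac{\pi(v)}K\,a_{v,k}\,b_{v,I_j(v,k)}^T .$$
Then $R_0=F\Pi^{-1}F$. A pair $k,k'$ in block $I$ at vertex $v$ contributes the piece
$$X=\frac{\pi(v)}K(a_{v,k}+a_{v,k'})\,b_{v,I}^T$$
to $R_j$. The next round replaces it by
$$\frac{\pi(v)}K\big(a_{v,k}b_{v,I'}^T+a_{v,k'}b_{v,I''}^T\big),$$
or by the same expression with $I'$ and $I''$ exchanged. Both are patches for $X$, and their average is $X$. So each round applies independent unbiased patches, and so does Step 3.

We check that the pieces are light. Given $x,y$, put $z_v=\sum_uF(u,v)x_u/\pi(v)$. When we square $x_u-y_w=(x_u-z_v)+(z_v-y_w)$ and sum with weights $F(u,v)F(v,w)/\pi(v)$, the cross terms vanish. Hence
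$$\mathcal E_{R_0}(x,y)=\mathcal E_F(x,z)+\mathcal E_F(z,y). \tag{9}$$
Choosing $c=z_v$ in the definition of $\mathcal V_X$ gives
$$\mathcal V_X(x,y)\le\sum_u\big(F^{(k)}+F^{(k')}\big)(u,v)\,(x_u-z_v)^2+\frac2{|I|}\sum_{l\in I}\sum_wF^{(l)}(v,w)\,(z_v-y_w)^2 .$$
By balance and (9), this is at most $(8A_0/K)\,\mathcal E_{R_0}(x,y)$. Each block has $|I|/2$ pairs, so the right-hand sides sum to exactly (9) over all pieces of a round. The pieces $\frac{\pi(v)}Ka_{v,k}b_{v,l}^T$ of Step 3 satisfy the same two bounds, by the same choice of $c$.

Consequently, whenever $\mathcal E_{R_j}\succeq\frac12\mathcal E_{R_0}$, the pieces are $(16A_0/K,\,2)$-light for $R_j$. By (8), Lemma 4.1 then applies, with error $O(\Lambda^5/\sqrt K)$.

There are $\log_2K+1\le\Lambda/2$ stages, and $(1-1/\Lambda)^{\Lambda/2}\ge\frac12$. By induction with part 2 of Lemma 4.1, the energy condition holds at every stage, except with probability $\Lambda e^{-\Lambda}$. Adding the errors of the stages proves the lemma. ∎

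## 7 A Squaring Chain for Random Walks

**Theorem 7.1.** *Given $P$, $t$ and $\epsilon$, the routine* FastForward *runs in time $\widetilde O(m+n/\epsilon^2)$. It returns stochastic matrices $P_0,\dots,P_J$, where $J=\lfloor\log_2t\rfloor$, each with $\widetilde O(n/\epsilon^2)$ nonzero entries. For $\ell\le t$ with binary expansion $\sum_j\ell_j2^j$, let*
$$Z_\ell=P_J^{\ell_J}\cdots P_1^{\ell_1}P_0^{\ell_0}.$$

1. *For every fixed $\ell\le t$ and $f\in[-1,1]^n$, with high probability $\|Z_\ell f-P^\ell f\|_\infty\le\epsilon$.*
2. *For every $\ell\le t$, we have $\|\mathbb EZ_\ell-P^\ell\|_\infty\le\epsilon^2$.*

> **Algorithm 3:** FastForward$(P,t,\epsilon)$
> 1. Compute $\pi$ and $F$ by Lemma 7.2 with $\alpha=\epsilon^2/(16t)$.
> 2. Let $\mathcal B_0=$ GlobalSparsify$(F)$.
> 3. For $j=0,\dots,J-1$, let $\mathcal B_{j+1}=$ GlobalSparsify(SquareBundle$(\mathcal B_j)$).
> 4. Return the walk matrices $P_j$ of the flows of the bundles $\mathcal B_j$.

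We take $\Lambda=C\ln(2nt/\epsilon)$, and let $K$ be the least power of two above $C'\Lambda^{18}/\epsilon^2$. The constant $C'$ is chosen large first, and $C$ afterwards. Together with Lemma 7.2, this ensures (8).

### 7.1 Reduction to the Eulerian Setting

**Lemma 7.2.** *For $\alpha=\epsilon^2/(16t)$, in time $\widetilde O(m)$ and with probability $1-e^{-\Lambda}$, we can find a probability vector $\pi\ge\alpha/(4n)$ and a flow $F$ with $O(m)$ nonzero entries such that $\|P_F-P\|_\infty\le4\alpha$.*

*Proof.* Move all entries of $P$ below $\alpha/n$ to the diagonal. The resulting matrix $P'$ has $\|P'-P\|_\infty\le2\alpha$. Theorem 3.4 with $\xi=1/4$ gives a vector $x$ for which
$$c=x-(1-\alpha)P'^Tx$$
has all entries in $[1/2,3/2]$. This condition can be checked, so $O(\Lambda)$ attempts give the stated probability.

The Neumann series shows $x\ge c\ge1/2$. Summing coordinates gives $\alpha\|x\|_1=\|c\|_1\le2n$. Hence $\pi=x/\|x\|_1$ is at least $\alpha/(4n)$.

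Let $B$ be $\alpha$ times a rotation coupling of $\pi$ and $c/\|c\|_1$. Then $F=(1-\alpha)\Pi P'+B$ has row and column sums $\pi$, and $\|P_F-P'\|_\infty\le2\alpha$. ∎

If this step fails, the algorithm returns identity matrices.

### 7.2 Proof of Theorem 7.1

The time and sparsity bounds follow from Lemmas 5.2, 6.1 and 7.2.

Fix $s$, $\ell$ and $f$. By (1), passing from $P$ to $P_F$ changes $(P^\ell f)(s)$ by at most $\epsilon^2/4$. Consider the hybrids
$$y_j=P_j^{\lfloor\ell/2^j\rfloor}\,P_{j-1}^{\ell_{j-1}}\cdots P_0^{\ell_0}f,$$
so that $y_0=P_0^\ell f$ and $y_J=Z_\ell f$. Lemma 5.2 compares $y_0$ with $P_F^\ell f$.

For $j<J$, put $q=\lfloor\ell/2^{j+1}\rfloor$ and $f_j=P_j^{\ell_j}\cdots P_0^{\ell_0}f$. Then
$$y_j=(P_j^2)^qf_j\qquad\text{and}\qquad y_{j+1}=P_{j+1}^qf_j .$$
The vector $f_j$ lies in $[-1,1]^n$ and is determined before $\mathcal B_{j+1}$ is sampled. Lemmas 6.1 and 5.2 therefore apply to $y_{j+1}(s)-y_j(s)$, conditionally on the past.

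There are at most $\Lambda$ levels. So the error $(Z_\ell f)(s)-(P_F^\ell f)(s)$ satisfies the two bounds of Definition 3.2 with
$$\delta=O(\Lambda^9/\sqrt K)\le\epsilon/2,\qquad p=O(\Lambda^2e^{-\Lambda}),$$
where $p$ includes all failure events.

A union bound over $s$ proves part 1. The total bias is at most $\epsilon^2/4+\delta^2+2p\le\epsilon^2$. Maximizing over $s$ and $f$ proves part 2. ∎

### 7.3 Consequences

*Proof of Theorem 1.1.* Compute $Z_tf$ with at most $J+1$ sparse matrix-vector products. ∎

*Proof of Theorem 1.2.* Store prefix sums for the rows of each $P_j$. A sample from $Z_\ell(s,\cdot)$ then takes at most $J+1$ binary searches.

For part 1, run Theorem 7.1 with accuracy $\sqrt\epsilon$. The answer has law $(\mathbb EZ_\ell)(s,\cdot)$, which is within $\ell_1$ distance $\epsilon$ of $P^\ell(s,\cdot)$.

For part 2, use accuracy $\epsilon/2$ and take a union bound over the $n$ standard basis vectors $f$. With high probability, every entry of $Z_t$ is then within $\epsilon/2$ of the corresponding entry of $P^t$. Draw $O(\epsilon^{-2}\log(2n))$ samples from each row of $Z_t$ and return the empirical frequencies. Hoeffding's inequality completes the proof. ∎

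**Remark 7.3 (Continuous Time).** Let $G$ be a Markov generator with exit rates at most $q$, and let $T\ge0$. Take $t=\lceil4(1+qT)^2/\epsilon\rceil$ and $P=I+TG/t$. Then $P$ is stochastic and $\|e^{TG/t}-P\|_\infty\le(2qT/t)^2$. By (1), $\|e^{TG}-P^t\|_\infty\le\epsilon$. Our results thus apply to $e^{TG}$, with polylogarithmic dependence on $qT$.

**Remark 7.4 (High Accuracy).** We adapt a reduction of Potechin and Shallit [PS20]. Let $H$ be a simple graph on $\{1,\dots,N\}$ with no isolated vertices. A walk moves along a path $u_1,\dots,u_N$ and leaves it at a uniformly random $u_i$. It then takes three random steps of $H$ from $i$, through layered copies of the vertex set. This brings it to a vertex $w_j$ of a second path $w_1,\dots,w_N$, which it follows into a sink.

The walk is at $w_N$ at time $N+2$ exactly when $i=j$. This has probability zero if $H$ is triangle-free, and at least $N^{-4}$ otherwise. A nearly-linear time algorithm with polylogarithmic dependence on $1/\epsilon$ would therefore detect triangles in nearly-linear time.
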